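# A Short Proof That Read-Once Formulas Can Be Learned with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin, Hellerstein and Karpinski proved that monotone read-once formulas on $n$ variables can be identified exactly in polynomial time with $O(n^2)$ membership queries, and general read-once formulas with $O(n^3)$ membership queries and $O(n)$ equivalence queries. We give a short, self-contained proof of both results.

The algorithm finds one minterm, takes one of its variables as a pivot, makes two recursive calls, and interleaves the answers. It needs no maxterms, no search for the relevant variables, and no factoring of graphs. The running times, $O(n^2)$ and $O(n^3)$, are a factor of $n$ below those of the original algorithms and match the improvement due to Raghavan and Schach.

## 1 Introduction

A basic question of learning theory is when the structure of a formula can be recovered by experimenting with its inputs. Valiant [10] studied this question for read-once formulas, in which no variable is repeated, and identified them with the help of three kinds of oracle. Angluin, Hellerstein and Karpinski [1] then showed that a monotone read-once formula can be recovered from evaluations alone. They also showed that negations can be handled if a teacher supplies counterexamples to incorrect hypotheses.

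Most of the work in [1] lies in the monotone case, which has three stages. The first finds the relevant variables by a closure process that alternates between minterms and maxterms. The second decides, for each pair of these variables, whether they meet at an AND or an OR gate. Both stages rely on the fact that a minterm and a maxterm share exactly one variable. The third factors the resulting graph into a formula, following Karchmer et al. [6].

Other algorithms obtain the monotone result by learning a larger class. Raghavan and Schach [7] reconstruct networks of switches in time $O(n^2)$. Coullard and Hellerstein [3] learn ports of binary matroids by computing ear decompositions. Bshouty, Hancock, Hellerstein and Karpinski [2] allow threshold gates, and use minterms and maxterms to isolate subformulas for recursive calls.

This paper replaces the three stages by a single recursion. Consider the path from the root of the formula to a variable $x$. Some subformulas hang from OR gates on this path, and the others from AND gates. One minterm containing $x$ lets us switch off those of the second kind and learn those of the first kind recursively. We then know enough to switch off the first kind and learn the second. Finally, one query tells which of two subformulas of opposite kinds hangs higher. All three facts come from reading the path as a decision list, in the sense of Rivest [8].

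Several ingredients are borrowed. Recursing on the two sides of a pivot and assembling the results along a path is a known method for the modular decomposition of graphs. It goes back to Ehrenfeucht et al. [5] and Dahlhaus [4]; see Tedder et al. [9]. There the graph is given, and with it the two sides. Here the point is that both recursive calls can be made without knowing the graph, or even its vertices. From [1] we take the greedy search for a minterm and the device of setting all but one of its variables to 1. The reduction of the general case to the monotone case is also theirs, and we prove it again in Section 4.

## 2 Preliminaries

### 2.1 Formulas and assignments

Let $V$ be a set of $n$ variables. We identify an assignment with the set $A\subseteq V$ of variables that receive the value 1. For a single variable $x$ we write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A-\{x\}$.

A *read-once formula* is either a constant, 0 or 1, or a rooted tree of AND and OR gates whose leaves are literals of distinct variables. Every gate has at least two children, adjacent gates have different labels, and the order of children is immaterial. Any formula over AND, OR, NOT and constants that repeats no variable takes this form after we push negations to the leaves, propagate constants, and merge adjacent gates with the same label. Such merging is understood whenever we combine formulas. The empty OR is 0 and the empty AND is 1.

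We write $\mathrm{var}(f)$ for the set of variables in $f$, and $|f|$ for their number. A formula is *monotone* if no leaf is negated. Its value is then nondecreasing in $A$. Unless it is one of the two constants, it has value 0 when all its variables are 0, and value 1 when all are 1.

The *disjuncts* of $f$ are the subformulas at the children of its root, if the root is an OR. The constant 0 has no disjuncts, and any other formula is its own only disjunct. *Conjuncts* are defined dually.

### 2.2 Queries and their cost

The learner is given $V$ and must output a read-once formula equivalent to an unknown read-once *target* $t$. A *membership query* on $A$ returns $t(A)$. An *equivalence query* on a read-once formula $h$ returns "yes" if $h$ is equivalent to $t$, and otherwise an arbitrary assignment on which they differ.

As in [1], time is measured on a unit-cost random access machine with words of $O(\log n)$ bits. A membership query reads its argument from an array of $n$ registers, and the learner pays for each entry it writes there.

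### 2.3 The path to a variable

Let $f$ be a monotone read-once formula and let $x\in\mathrm{var}(f)$. A *branch* is a subformula whose root lies off the path from the root of $f$ to $x$, but whose parent lies on it. It is an *OR-branch* or an *AND-branch* according to the label of that parent. The variable sets of the branches partition $\mathrm{var}(f)-x$.

One branch is *above* another if its parent is closer to the root. A list $h_1,\dots,h_m$ of all the branches is *top-down* if each branch precedes those it is above. For any such list,

$$f=h_1\circ_1\bigl(h_2\circ_2(\cdots(h_m\circ_m x)\cdots)\bigr),\tag{1}$$

where $\circ_i$ is $\vee$ for an OR-branch and $\wedge$ for an AND-branch. On a given assignment, call an OR-branch *active* if its value is 1, and an AND-branch *active* if its value is 0.

**Lemma 1** *The value of $f$ is that of the first active branch in (1), or that of $x$ if no branch is active.*

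*Proof.* The value of $h_i\circ_i g$ is that of $h_i$ when $h_i$ is active, and that of $g$ otherwise. Q.E.D.

### 2.4 The procedure *Findmin*

A *minterm* of a monotone formula $f$ is a set $S$ with $f(S)=1$ and $f(S-y)=0$ for every $y\in S$. Clearly $S\subseteq\mathrm{var}(f)$, and $S$ is nonempty if $f$ is nonconstant.

Given $U$ with $f(U)=1$, the procedure *Findmin* starts with $S=U$. It considers each $y\in U$ in turn and deletes it from $S$ if $f(S-y)=1$. By monotonicity, a deletion that fails once would also fail later, so the final set is a minterm. Successive queries differ in at most two entries, so the time is $O(n)$.

## 3 Learning monotone formulas from membership queries

**Theorem 2** *Monotone read-once formulas on $n$ variables can be identified exactly with $O(n^2)$ membership queries in time $O(n^2)$.*

In the next two lemmas, $f$ is a nonconstant monotone read-once formula, $S$ is a minterm of $f$, and $x\in S$. Take branches with respect to $x$. Let $P$ be the OR of the OR-branches and $Q$ the AND of the AND-branches. Because labels alternate, the disjuncts of $P$ are exactly the OR-branches, and the conjuncts of $Q$ are exactly the AND-branches.

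### 3.1 Separating the two kinds of branches

**Lemma 3**

*(a) $S$ is disjoint from $\mathrm{var}(P)$, and $f(A\cup(S-x))=P(A)$ for every $A$ disjoint from $S$.*

*(b) $f(A+x)=Q(A)$ for every $A$ disjoint from $\mathrm{var}(P)$.*

*Proof.* Each branch has the same value on $S$ as on $S-x$, but $f$ does not. By Lemma 1, no branch is active on either set. If some $y\in S$ belonged to an OR-branch, that branch would still be 0 on $S-y$. No branch would then be active on $S-y$, giving $f(S-y)=1$, which is impossible for a minterm. So $S$ is disjoint from $\mathrm{var}(P)$.

On the assignment in (a), $x$ is 0 and every AND-branch is 1 by monotonicity, so (1) reduces to $P(A)$. On the assignment in (b), $x$ is 1 and every OR-branch is 0, so (1) reduces to $Q(A)$. Q.E.D.

### 3.2 Ordering the branches

For an OR-branch $p$ and an AND-branch $q$, put

$$A_{p,q}=\mathrm{var}(p)\cup\bigl(\mathrm{var}(Q)-\mathrm{var}(q)\bigr).$$

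**Lemma 4** *If $f(A_{p,q})=1$ then $p$ is above $q$, and otherwise $q$ is above $p$. Any list of the branches that respects all these comparisons is top-down.*

*Proof.* On $A_{p,q}$ the active branches are exactly $p$ and $q$, so Lemma 1 gives the first statement. Every gate on the path has at least one branch, and consecutive gates have different labels. The comparisons therefore put all the branches of each gate before all those of the next. Q.E.D.

### 3.3 The algorithm *Pivot*

A call receives disjoint sets $U$ and $C$. The variables in $U$ are free, those in $C$ are fixed to 1, and the rest are fixed to 0. Within the call, $f(A)$ stands for $t(A\cup C)$, where $A\subseteq U$; this costs one membership query. The initial call is *Pivot*$(V,\emptyset)$.

***Pivot*$(U,C)$**

1. If $f(\emptyset)=f(U)$, return this constant.
2. Use *Findmin* to obtain a minterm $S\subseteq U$ of $f$, and choose any $x\in S$ as the pivot.
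3. Set $P=\mathit{Pivot}(U-S,\ C\cup(S-x))$.
4. Set $Q=\mathit{Pivot}(U-\mathrm{var}(P)-x,\ C+x)$.
5. For each disjunct $p$ of $P$ and each conjunct $q$ of $Q$, draw the arc $p\to q$ if $f(A_{p,q})=1$, and the arc $q\to p$ otherwise.
6. Sort these disjuncts and conjuncts topologically as $h_1,\dots,h_m$. Return formula (1), with $\vee$ after each disjunct of $P$ and $\wedge$ after each conjunct of $Q$.

For example, let $f=(a\vee b)\wedge((c\wedge d)\vee(e\wedge x))$, with $S=\{b,e,x\}$ and pivot $x$. Fixing $b=e=1$ and $x=0$ leaves $P=c\wedge d$. Fixing instead $c=d=0$ and $x=1$ leaves $Q=(a\vee b)\wedge e$. The answers $f(\{c,d,e\})=0$ and $f(\{a,b,c,d\})=1$ place $c\wedge d$ below $a\vee b$ and above $e$.

*Proof of Theorem 2.* We show by induction on $|U|$ that if $f$ is given by a monotone read-once formula with variables in $U$, then the call returns that same formula. Step 1 returns exactly when the formula is a constant, and is then correct. Otherwise, both recursive calls have fewer free variables. By Lemma 3(a) and induction, step 3 returns the OR of the OR-branches. By Lemma 3(b) and induction, step 4 then returns the AND of the AND-branches. By Lemma 4, every arc points from a higher branch to a lower one, so a topological order exists, and any such order is top-down. Hence step 6 returns $f$.

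It remains to count the cost. In a nonconstant call, the variables of $f$ other than the pivot are divided between $P$ and $Q$. Each variable of $t$ is therefore a pivot exactly once, and there are $2|t|+1\le 2n+1$ calls. Apart from the recursion, steps 1–4 take time $O(n)$ per call.

For step 5, write $C\cup\mathrm{var}(Q)$ into the query array once. To compare $p$ with $q$, flip the entries of their variables, make the query, and flip them back. Since $|p|+|q|\le 2|p||q|$, all the comparisons together take time $O(|P||Q|)$. There are at most $|P||Q|$ arcs, and topological sorting takes linear time. So steps 5 and 6 take time $O(n+|P||Q|)$.

A given pair of variables is split between $P$ and $Q$ in at most one call. The products $|P||Q|$ therefore sum to at most $\binom n2$. The total time, and hence the number of queries, is $O(n^2)$. Q.E.D.

## 4 Learning general formulas from membership and equivalence queries

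**Theorem 5** *Read-once formulas on $n$ variables can be identified exactly with $O(n^3)$ membership queries and at most $n+1$ equivalence queries in time $O(n^3)$.*

We use the reduction of [1, Section 6]. The learner keeps a set $W$ of variables whose signs it knows, and the subset $N$ of those that are negated. The symbol $\triangle$ denotes symmetric difference.

***Signs***

Start with $W=N=\emptyset$, and repeat the following steps.

1. Run *Pivot*$(W,\emptyset)$ with the target $A\mapsto t(A\mathbin{\triangle}N)$, for $A\subseteq W$. Negate the variables of $N$ in the result, obtaining $h$.
2. Submit $h$ as an equivalence query. Halt with output $h$ if it is accepted. Otherwise call the counterexample $B$.
3. Starting from $B\cap W$, add the elements of $B-W$ one at a time until the value of $t$ changes. Put the last element added, $y$, into $W$. If the change was from 1 to 0, put $y$ into $N$ as well.

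*Proof of Theorem 5.* The invariant is that $W\subseteq\mathrm{var}(t)$ and that $N$ consists of the variables of $W$ negated in $t$. It holds initially. Suppose it holds at the start of a round.

Fix the variables outside $W$ to 0, propagate constants, and remove the negations from the variables of $N$. This turns $t$ into a monotone read-once formula for the target of step 1. By Theorem 2, $h(A)=t(A\cap W)$ for every $A\subseteq V$.

A counterexample $B$ thus satisfies $t(B\cap W)\ne t(B)$. So step 3 finds a variable $y\notin W$ whose change from 0 to 1 changes $t$. This variable occurs at exactly one leaf, and $t$ is nondecreasing in the value of that leaf. Hence $y$ is negated exactly when $t$ changed from 1 to 0, and the invariant is preserved.

Every round but the last enlarges $W$, so some hypothesis is accepted within $n+1$ rounds. The queries of step 1 are translated by complementing the entries for $N$ as they are written, at constant cost per entry. Each round therefore takes $O(n^2)$ time and membership queries. Q.E.D.

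## 5 Summary and remarks

Theorems 2 and 5 imply the two main theorems of [1], numbered 5 and 9 there. Table 1 compares the two treatments. The query bounds are of the same order.

| | Angluin, Hellerstein and Karpinski | This paper |
|---|---|---|
| Structure used | Characterizations of subsets of minterms and maxterms, and their intersection property | One path is a decision list |
| Finding the variables | Closure under minterms and maxterms | No separate step |
| Building the formula | Computing and factoring the minterm graph | Interleaving two recursive answers |
| Time, monotone case | $O(n^3)$ | $O(n^2)$ |
| Time, general case | $O(n^4)$ | $O(n^3)$ |

Table 1: The two proofs compared

The proof does not assume that a monotone read-once function has only one formula in the form of Section 2.1. That known fact follows from it, since *Pivot* sees only the function and yet returns the given formula.

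If only $k\ge1$ variables occur in a monotone target, the count in Section 3.3 gives time $O(nk)$. We have not narrowed the gap, pointed out in [1], between the worst-case bound of $O(n^2)$ membership queries and the counting lower bound of $\Omega(n\log n)$.
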